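# The Pantoja–Mayne update can make a feasible descent SQP algorithm only linearly convergent without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jian, Tang, Hu and Zheng proved that their feasible descent SQP algorithm converges superlinearly without strict complementarity, provided that its matrices satisfy a Dennis–Moré condition. They implemented it with the BFGS update of Pantoja and Mayne. We show that the implemented algorithm can converge only linearly, even though the linear independence and strong second-order conditions hold and the matrices remain bounded and uniformly positive definite. First, for each $n\ge5$ we construct a strictly convex quadratic program in $\mathbb R^n$, a starting point and a starting matrix for which all steps are unit steps and the error ratio tends to $\cos(2\pi/n)$. Second, for two-variable problems with one weakly active constraint and a suitably scaled objective, linear convergence occurs on an open set of initial data with the published parameter values. Finally, for strictly convex quadratic programs whose constraints are independent and all weakly active, we bound the rate of every run with bounded, uniformly positive definite matrices. For unit-step runs, the first construction attains this bound up to a constant. In the same setting, a small change of the update restores superlinear convergence.

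*MSC:* 90C30; 90C53; 90C55

*Keywords:* SQP; Feasible descent algorithm; BFGS update; Strict complementarity; Linear convergence

## 1. Introduction

This paper concerns the local behaviour of sequential quadratic programming (SQP) for

$$\min f_0(x)\quad\text{s.t.}\quad f_j(x)\le0,\quad j\in L, \tag{1.1}$$

where $x\in\mathbb R^n$, the set $L$ is finite and the functions are smooth. A constraint is *weakly active* at a solution if it is active and has zero multiplier. Strict complementarity means that there is no such constraint.

Superlinear convergence of SQP does not require strict complementarity if the matrices $H_k$ of the subproblems are accurate enough. Results of this kind are due to Bonnans [1] and to Fernández, Izmailov and Solodov [6]; see [13,15] for recent extensions. Jian, Tang, Hu and Zheng [7] obtained one for a method with feasible iterates. Their accuracy hypothesis, labelled (H5), is a Dennis–Moré condition.

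An implementation must also produce the matrices. Since the Hessian of the Lagrangian may be indefinite, a common device is to apply the BFGS formula to an augmented Lagrangian [3,14]. The experiments in [7] use the version due to Pantoja and Mayne [11], whose own rate theorem assumes strict complementarity, as noted in [7]. When the observed curvature is small, this update adds $A_kA_k^Ts^k$ to the gradient difference. Here $s^k$ is the step, and the columns of $A_k$ are the gradients of the constraints active in the current subproblem.

Without strict complementarity, the active set of the subproblem need not settle. A constraint can then become active through a step transversal to it, and the update records curvature that the problem does not have. So we ask: *is the algorithm of [7], with the update actually used there, superlinearly convergent without strict complementarity?* This question does not appear to have been studied, and the answer is no.

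The closest negative results concern unconstrained minimization. Dai [4] and Mascarenhas [10] built cyclic BFGS trajectories on nonconvex functions, and we borrow from them the idea of seeking an orbit with a symmetry. Failure and arbitrarily slow linear convergence have recently been obtained for nonsmooth functions [16,17]. For smooth strongly convex functions, BFGS can have Q-order one, but it remains superlinear [9]. Linear convergence from open sets is known for the Barzilai–Borwein method [8]. In our examples the problem is smooth and locally strongly convex, and the loss of speed is caused by the term $A_kA_k^Ts^k$.

Our results are the following.

- For every $n\ge5$, the algorithm can minimize a multiple of $\|x\|^2$ over a simplicial cone in $\mathbb R^n$ with unit steps and limiting error ratio $\cos(2\pi/n)$, from specially chosen initial data (Theorem 3.1).
- With two variables, one weakly active constraint and a suitable scale of the objective, linear convergence occurs on an open set of initial data. This covers the parameter values of [7] and, for some quadratic programs, their choice $H_0=I$ (Theorem 4.1).
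- On strictly convex quadratic programs with Hessian $W$ and independent, weakly active constraints, put $p=\limsup\|A_k^TW^{-1}A_k\|$. Among unit-step runs with bounded, uniformly positive definite matrices, the worst rate is $1-\Theta(1/p)$ for large $p$. For general step sizes the same holds up to a factor $\log^2p$ (Theorem 5.1).
- In the last setting, deleting from $A_k$ the columns with small multipliers gives Q-superlinear convergence (Theorem 5.2).

Section 2 recalls the algorithm and reduces its local behaviour to a homogeneous iteration. Sections 3 and 4 construct two cycles of that iteration. Section 5 contains the positive results, and Section 6 discusses what remains open.

## 2. Algorithm

Problem (1.1) has no equality constraints, so the penalty parameter of [7] plays no part. Algorithm A of [7], together with its update (5.1), reads as follows.

**Algorithm A.**

*Parameters:* $\alpha\in(0,\frac12)$, $\ \beta,\delta,\xi\in(0,1)$, $\ \kappa\in(2,3)$, $\ \varepsilon_{-1}>0$.

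*Data:* a feasible point $x^0$ and a symmetric matrix $H_0\succ0$.

*Step 1.* Starting from $\varepsilon_{k-1}$, halve the tolerance $\varepsilon_k$ until $I_k=\{j:f_j(x^k)\ge-\varepsilon_k\}$ is empty or $\det(N_k^TN_k)\ge\varepsilon_k$, where $N_k=(\nabla f_j(x^k),\,j\in I_k)$. Put $Z_k=N_k(N_k^TN_k)^{-1}$.

*Step 2.* Compute the solution $d_0^k$, the multipliers $\lambda^k$ and the active set $J_k$ of

$$\min\ \nabla f_0(x^k)^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad f_j(x^k)+\nabla f_j(x^k)^Td\le0,\quad j\in I_k.$$

Stop if $d_0^k=0$.

*Step 3.* With $e=(1,\dots,1)^T$, put

$$d^k=d_0^k-\frac{\|d_0^k\|\,(d_0^k)^TH_kd_0^k}{2|e^TZ_k^T\nabla f_0(x^k)|\,\|d_0^k\|+1}\,Z_ke,$$

$$d_1^k=-Z_k\big(\|d_0^k\|^\kappa e+f_{I_k}(x^k+d^k)-f_{I_k}(x^k)-N_k^Td^k\big).$$

*Step 4.* Let $\tau_k$ be the first $\tau\in\{1,\beta,\beta^2,\dots\}$ for which $x^k+\tau d^k+\tau^2d_1^k$ is feasible and has objective value at most $f_0(x^k)+\alpha\tau\nabla f_0(x^k)^Td^k$. This point is $x^{k+1}$.

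*Step 5.* Let $s^k=x^{k+1}-x^k$, and let $\hat y^k$ be the change in $\nabla f_0+\sum_j\lambda_j^k\nabla f_j$ from $x^k$ to $x^{k+1}$. Put $A_k=(\nabla f_j(x^k),\,j\in J_k)$, $\ \gamma_k=\min\{\|d_0^k\|^2,\xi\}$ and

$$y^k=\hat y^k+a_k(\gamma_ks^k+A_kA_k^Ts^k),\qquad H_{k+1}=\mathcal B(H_k,s^k,y^k),$$

where

$$\mathcal B(H,s,y)=H-\frac{Hss^TH}{s^THs}+\frac{yy^T}{s^Ty}.$$

Here $a_k=0$ if $(s^k)^T\hat y^k\ge\delta\|s^k\|^2$, and $a_k=1$ if $0\le(s^k)^T\hat y^k<\delta\|s^k\|^2$. A third rule, for negative curvature, is never invoked below.

The experiments in [7] use $\alpha=0.1$, $\beta=\delta=0.5$, $\kappa=2.5$ and $H_0=I$. Hypotheses (H1), (H2) and (H4) of [7] require smoothness, independent active gradients, bounded iterates and the strong second-order sufficient condition. The remaining one, apart from (H5), is:

**(H3)** The eigenvalues of all the $H_k$ lie in a compact subset of $(0,\infty)$.

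The effect of the added term is already visible in one variable.

**Example 2.1.** Let $f_0(x)=w(e^{-x}+x-1)$ with $0<w<\delta$, and let $f_1(x)=-x$. Then no run with $x^0>0$ converges Q-superlinearly to the solution $0$.

Indeed, Step 3 keeps $x^k>0$. Suppose that $x^{k+1}/x^k\to0$. Then

$$H_{k+1}=w-\tfrac w2(x^k+x^{k+1})+O((x^k)^2)+|J_k|.$$

Since $x^{k+2}\ge(1-w/H_{k+1})x^{k+1}$, the set $J_k$ must be empty for all large $k$. But then $H_{k+1}<w-\frac w2x^{k+1}\le f_0'(x^{k+1})/x^{k+1}$. The unconstrained step therefore crosses the bound, so $J_{k+1}\ne\emptyset$, a contradiction.

This example does not exclude R-superlinear convergence. To do so we work under the following assumption.

**(D)** The functions are $C^2$ near $x^*=0$. All constraints are active at $0$, with independent gradients. Moreover $\nabla f_0(0)=0$, and $W=\nabla^2f_0(0)$ satisfies $0\prec W\prec\delta I$.

Thus every constraint is weakly active and the strong second-order condition holds. Near $0$ the Gram determinants in Step 1 are bounded away from zero. Hence $I_k=L$ throughout any run that stays close enough to $0$, and $I_k=L$ eventually in any run that converges to $0$.

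Introduce the variables

$$z=W^{1/2}x,\qquad G=W^{-1/2}HW^{-1/2},\qquad b_j=-W^{-1/2}\nabla f_j(0). \tag{2.1}$$

The *limit iteration* acts on a state $(z,G)$, with $G\succ0$ and all $b_j^Tz\ge0$, as follows. Find the solution $d$ and the active set $J$ of

$$\min\ z^Td+\tfrac12d^TGd\quad\text{s.t.}\quad b_j^T(z+d)\ge0,\quad j\in L. \tag{2.2}$$

Take the first $\tau\in\{1,\beta,\dots\}$ such that

$$\tau\|d\|^2\le-2(1-\alpha)z^Td. \tag{2.3}$$

Then move to $(z+s,\mathcal B(G,s,y))$, where $s=\tau d$ and $y=s+\sum_{j\in J}b_jb_j^Ts$. Since $0$ is feasible in (2.2), optimality gives

$$-z^Td\ge d^TGd. \tag{2.4}$$

Call a step *strict* if $d\ne0$, the multipliers on $J$ are positive, equality occurs in none of the tests (2.3) performed, and either $\tau=1$ or $J=\emptyset$. Near a state whose step is strict, freezing $J$ and $\tau$ defines an analytic map $\mathcal T$. This map is also defined for slightly infeasible $z$.

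**Lemma 2.1.** *Assume (D), and suppose that the step from $(\bar z,\bar G)$ is strict. Let Algorithm A be at a feasible point $z^k=tu$, with $I_k=L$, with $(u,G_k)$ close enough to $(\bar z,\bar G)$ and with $t>0$ small enough. Then $J_k=J$, $\tau_k=\tau$, $a_k=1$, and*

$$(z^{k+1}/t,\ G_{k+1})=\mathcal T(u,G_k)+o(1)$$

*uniformly as $t\to0$. If $f_0$ is quadratic and the constraints are linear, the error is $O(t)$.*

**Proof.** After (2.1) and rescaling by $t$, the data of Step 2 differ by $o(1)$ from those of (2.2) at $(u,G_k)$. The latter program is strictly convex, with independent constraints and positive multipliers on $J$. So $J_k=J$, $\ W^{1/2}d_0^k=t(d+o(1))$ and $\lambda^k=O(t)$.

Step 3 gives $d^k-d_0^k=O(t^3)$ and $d_1^k=O(t^2)$. Dividing the descent tests by $t^2$ shows that they have the same outcomes as (2.3). The constraints outside $J$ hold strictly at the trial point for $\tau$. If $j\in J$, then $\tau=1$ and

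$$f_j(x^k+d^k+d_1^k)=f_j(x^k+d^k)+\nabla f_j(x^k)^Td_1^k+O(t^3)\le-\|d_0^k\|^\kappa+O(t^3)<0.$$

Hence $\tau_k=\tau$.

Next, $\hat y^k=Ws^k+o(t)$, so $a_k=1$ by (D). Also $\gamma_k=O(t^2)$. The claim follows because $\mathcal B$ is smooth and commutes with (2.1). For a quadratic program, the only errors come from Step 3 and from $\gamma_k$, and their relative size is $O(t)$. □

A *cycle* is a sequence of $\ell$ strict steps leading from $(\bar z,\bar G)$ to $(\varrho\bar z,\bar G)$, where $\|\bar z\|=1$ and $0<\varrho<1$. Its *return map* $\Pi$ performs these steps and then normalizes $z$ to length one. The cycle is *attracting* if the derivative of $\Pi$ at $(\bar z,\bar G)$ has spectral radius less than one.

A run of Algorithm A *follows* the cycle if $x^k\to0$, the pairs $(J_k,\tau_k)$ repeat those of the cycle, and $(z^{k\ell}/\|z^{k\ell}\|,G_{k\ell})\to(\bar z,\bar G)$. Such a run satisfies (H3), and $\|x^{k+\ell}\|/\|x^k\|\to\varrho$. In particular, it is not R-superlinearly convergent.

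**Lemma 2.2.** *Assume (D), and let a cycle be given.*

*(i) If the cycle is attracting, it is followed by every run with $z^0\neq0$ small enough and $(z^0/\|z^0\|,G_0)$ close enough to $(\bar z,\bar G)$.*

*(ii) If the problem is a quadratic program and all steps of the cycle are unit steps, then some runs starting arbitrarily close to $0$ follow the cycle.*

**Proof.** Let $\zeta$ be a local coordinate for $(z/\|z\|,G)$ vanishing at $(\bar z,\bar G)$, and let $t=\|z\|$. By Lemma 2.1, $\ell$ iterations act as

$$\zeta'=\Pi(\zeta)+o(1),\qquad t'=t\,(\varrho+O(\|\zeta\|)+o(1)), \tag{2.5}$$

where the $o(1)$ terms tend to zero with $t$.

(i) In a suitable norm, $\|\Pi(\zeta)\|\le c\|\zeta\|$ on a small ball, with $c<1$. For small $t$ this ball is invariant under (2.5), and $t$ decreases geometrically. Hence $\zeta\to0$.

(ii) We use the Lyapunov–Perron method. With $J_k$, $\tau_k$ and $a_k$ frozen, the formulas of the algorithm define a continuous map (2.5), for infeasible $z$ as well, with errors $O(t)$. Let $F=\Pi'(0)$. Choose $\eta\in(\varrho,1)$ different from the moduli of the eigenvalues of $F$. Let $P_<$ and $P_>$ be the spectral projections for the moduli below and above $\eta$.

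Let $\mathcal S$ be the set of sequences with $\|\zeta_k\|\le Ct_0\eta^k$, where $C$ is fixed below and $t_0$ is then taken small. Given such a sequence, define

$$t_{k+1}=t'(\zeta_k,t_k),\qquad r_k=\zeta'(\zeta_k,t_k)-F\zeta_k.$$

For small $t_0$ we have $t_k\le t_0\eta^k$ and $\|r_k\|\le C_1(\|\zeta_k\|^2+t_k)\le2C_1t_0\eta^k$. Put

$$\hat\zeta_k=\sum_{i<k}F^{k-1-i}P_<r_i-\sum_{i\ge k}F^{k-1-i}P_>r_i,$$

with negative powers taken on the range of $P_>$. Then $\|\hat\zeta_k\|\le C_2t_0\eta^k$, where $C_2$ does not depend on $C$. Take $C=C_2$.

In the product topology, $\mathcal S$ is compact and convex, and $\zeta\mapsto\hat\zeta$ is continuous. The Schauder–Tychonoff theorem gives a fixed point. Since $\hat\zeta_{k+1}=F\hat\zeta_k+r_k$, this fixed point is an orbit of (2.5).

With linear constraints, a unit step always ends at a feasible point. After its first $\ell$ steps are discarded, the orbit is therefore a run of Algorithm A, by Lemma 2.1. □

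## 3. Slow convergence analysis

In this section we construct a state that the limit iteration merely rotates and shrinks. Fix $n\ge5$, and put $\theta=2\pi/n$ and $\rho=\cos\theta\in(0,1)$. Indices are taken modulo $n$. Let $Q$ be the cyclic shift, $(Qx)_i=x_{i-1}$, and let $R$ be the reversal, $(Rx)_i=x_{-i}$.

For small $\varepsilon>0$, let $C$ be the positive definite circulant matrix with entries $c_{i-j}$, where

$$c_j=\frac{(3+\varepsilon)(1+\rho)}{1-\rho}+\cos j\theta+\varepsilon\,\mathbf 1_{\{j=0\}}.$$

Let $v_0,\dots,v_{n-1}$ be the columns of $C^{1/2}$. They form a basis, and

$$Qv_j=v_{j+1},\qquad Rv_j=v_{-j},\qquad v_i^Tv_j=c_{i-j}.$$

Define

$$z=\rho v_{-1}-v_0,\qquad z_+=\rho Qz,\qquad g=\tfrac{2\rho}3(\rho v_0+v_1-2v_{-1}),$$

and put $s=z_+-z$ and $y=s-g$. With $D=(1+\rho^2)I-\rho(Q+Q^T)\succ0$, we have

$$s=Dv_0=Rs,\qquad y=\Big(1+\frac{\rho^2}3\Big)v_0-\frac{5\rho}3v_1+\frac\rho3v_{-1},\qquad Ry=\frac g2-z. \tag{3.1}$$

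**Lemma 3.1.** *For small $\varepsilon>0$ the vectors $Q^jg$ are independent, $g^Tz_+=0$, and $g^TQ^jz_+>0$ for $j\ne0$. Moreover,*

$$\omega:=g^Tz=2\rho(1-\rho^2)(1-\rho)+O(\varepsilon),\qquad \frac{\|g\|^2}\omega=\frac{8\rho}{3(1-\rho)}+O(\varepsilon). \tag{3.2}$$

**Proof.** The eigenvalues of $\rho I+Q-2Q^T$ are $\rho-\cos j\theta+3i\sin j\theta$. None is zero, which gives independence. Next,

$$g^TQ^jz_+=\tfrac{2\rho^2}3\big[\rho c_{j-1}-(1-\rho^2)c_j-3\rho c_{j+1}+2c_{j+2}\big].$$

The constant part of $c_j$ contributes $(3+\varepsilon)(1-\rho^2)$ to the bracket. The cosine part contributes $-3(1-\rho^2)\cos j\theta$. The last part contributes $O(\varepsilon)$, and exactly $-\varepsilon(1-\rho^2)$ when $j=0$. So the expression vanishes for $j=0$, and in general it equals

$$2\rho^2(1-\rho^2)(1-\cos j\theta)+O(\varepsilon).$$

The case $j=-1$ gives $\omega$. Finally,

$$\|g\|^2=\tfrac{4\rho^2}9\big[(\rho^2+5)c_0-2\rho c_1-4c_2\big]=\tfrac{16}3\rho^2(1-\rho^2)+O(\varepsilon).\qquad\square$$

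It follows that $g^Ts=-\omega$ and $\sigma:=s^Ty=\|s\|^2+\omega>0$.

**Lemma 3.2.** *For small $\varepsilon>0$ there is a symmetric $G\succ0$ with $Gs=Ry$ and $\mathcal B(G,s,y)=QGQ^T$.*

**Proof.** Put

$$u_\pm=v_0\pm v_{-1},\qquad h_\pm=u_\pm^Ts,\qquad m_\pm=\tfrac13(1\pm\rho)(3\pm\rho)>0,\qquad \nu=\frac{2\rho h_-}\sigma.$$

Note that $m_+-m_-=8\rho/3$. Since $v_1^Ts=v_{-1}^Ts$, formula (3.1) gives

$$m_-h_++m_+h_-=2\sigma. \tag{3.3}$$

Also $v_j^Ts=(1-\rho^2)(3+\cos j\theta)+O(\varepsilon)$. Hence $2\rho h_-=\omega+O(\varepsilon)$, while $\|s\|$ stays bounded away from zero. So $0<\nu<1$ for small $\varepsilon$.

Let $S=2I+Q+Q^T$, so that $0\preceq S\preceq4I$. Define $G=K+M$, where

$$K=D^{-1}\Big(\frac\rho3S+(1-\nu)m_+I\Big)\succ0,\qquad M=\frac\rho\sigma\big(m_+u_-u_-^T-m_-u_+u_+^T\big).$$

*The equation $Gs=Ry$.* By (3.3), $Ms=\nu m_+v_0-2\rho u_+$. By (3.1),

$$Ks=\tfrac\rho3(2v_0+v_1+v_{-1})+(1-\nu)m_+v_0.$$

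Their sum is $(1+\frac{\rho^2}3)v_0+\frac\rho3v_1-\frac{5\rho}3v_{-1}=Ry$.

*The update.* Let $u=v_1-v_{-1}$. On expansion, both $\sigma(QMQ^T-M)$ and $yy^T-(Ry)(Ry)^T$ equal

$$\tfrac{8\rho^2}3\big(v_1v_1^T-v_{-1}v_{-1}^T\big)-2\rho\big(1+\tfrac{\rho^2}3\big)\big(v_0u^T+uv_0^T\big).$$

Since $K$ commutes with $Q$ and $s^TGs=s^TRy=\sigma$, we get $\mathcal B(G,s,y)=QGQ^T$.

*Positive definiteness.* It suffices to prove that $(\rho m_-/\sigma)\,u_+^TK^{-1}u_+<1$. We have $u_+=(I+Q^T)v_0$ and $S=(I+Q)(I+Q^T)$, and circulant matrices commute. The function $t\mapsto t/(\rho t/3+(1-\nu)m_+)$ increases on $[0,4]$. Therefore

$$u_+^TK^{-1}u_+\le\frac{4\,v_0^TDv_0}{4\rho/3+(1-\nu)m_+}=\frac{2(h_++h_-)}{4\rho/3+(1-\nu)m_+}.$$

By (3.3),

$$\frac{2\rho m_-}\sigma(h_++h_-)=4\rho-\frac{8\rho}3\nu=\frac{4\rho}3+(1-\nu)(m_+-m_-).$$

This is smaller than the denominator above, because $\nu<1$ and $m_->0$. □

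**Theorem 3.1.** *Let $n\ge5$, fix any admissible parameters of Algorithm A, and let $0<w<\delta$. There are independent vectors $b_0,\dots,b_{n-1}\in\mathbb R^n$ such that, for the problem*

$$\min\ \tfrac w2\|x\|^2\quad\text{s.t.}\quad-\sqrt w\,b_j^Tx\le0,\quad j=0,\dots,n-1, \tag{3.4}$$

*there are initial data $(x^0,H_0)$, with $x^0$ arbitrarily close to the solution $0$, whose run satisfies (H1)–(H4) and*

$$\tau_k=1,\qquad J_k=\{k\bmod n\},\qquad \lim_{k\to\infty}\frac{\|x^{k+1}\|}{\|x^k\|}=\cos\frac{2\pi}n=\rho.$$

*The common value $p=\|b_j\|^2$ can be taken arbitrarily close to $8\rho/(3(1-\rho))$.*

**Proof.** Take $b_j=Q^jg/\sqrt\omega$. Then (3.4) satisfies (D), and these $b_j$ are the vectors in (2.1).

By Lemma 3.1, both $z$ and $z_+$ are feasible, and only constraint $0$ is active at $z_+$. By (3.1) and Lemma 3.2,

$$z+Gs=\tfrac12\sqrt\omega\,b_0.$$

So $d=s$ solves (2.2), with $J=\{0\}$ and a positive multiplier. By (2.4), $-z^Ts\ge\sigma>\|s\|^2$, so (2.3) holds strictly for $\tau=1$. Also $s+b_0b_0^Ts=s-g=y$.

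Hence a strict step leads from $(z,G)$ to $(\rho Qz,QGQ^T)$. Since $Q$ permutes the $b_j$, repeating this step $n$ times gives a cycle with $\varrho=\rho^n$, in which every step multiplies $\|z\|$ by $\rho$. Now apply Lemma 2.2(ii) and (3.2). □

**Remark 3.1.** For large $n$ we may take $w=1/p$. The constraints of (3.4) then have unit gradients, and the Hessian has condition number one.

## 4. Linear convergence from an open set

We now take $n=2$ and a single constraint. After a rotation, $b_1=(\sqrt p,0)^T$, where

$$p=\nabla f_1(0)^TW^{-1}\nabla f_1(0).$$

Identify $\mathbb R^2$ with $\mathbb C$, so that the limit iteration takes place in the right half-plane. If $J=\emptyset$, then $y=s$, and the inverse form of the BFGS formula gives

$$G_+^{-1}=I-(1-v_+^TG^{-1}v_+)\,v_+v_+^T, \tag{4.1}$$

where $v_+$ is a unit normal to $s$. The next lemma is a form of the two-variable recursion studied by Powell [12].

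**Lemma 4.1.** *Let $G^{-1}=I-\mu vv^T$ with $\|v\|=1$ and $0<\mu<1$. Let $z=q(1-iT)$ be feasible, where $T>0$ and $q$ is a nonzero real multiple of $v$. Then (2.3) holds strictly for $\tau=1$, and the unconstrained solution of (2.2) leads to the point $\mu q$. If this point is interior, the step is strict and the next state has the same form, with*

$$z_+=\frac{\mu z}{1-iT},\qquad T_+=\frac{1-\mu}T,\qquad\mu_+=\frac\mu{1+T_+^2}. \tag{4.2}$$

**Proof.** The first claim follows from (2.4) and $G\succeq I$. Next, $z-G^{-1}z=\mu q$. If this point is interior, then $s=q(\mu-1+iT)$, so $v_+$ is parallel to $q(1+iT_+)$. Thus $(v^Tv_+)^2=1/(1+T_+^2)$, and (4.1) gives $\mu_+$. Finally, $z_+/(1-iT_+)$ is a real multiple of $v_+$. □

**Lemma 4.2.** *Let $\alpha\le\frac14$ and $\beta\le\frac23$. There is an $r_0\ge1$ with the following property. If*

$$\Gamma:=(1+p)\beta^r\in[5.85,\ 5.95]\quad\text{for some integer }r\ge r_0, \tag{4.3}$$

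*then the limit iteration has an attracting cycle of length five, with step sizes $\beta^r,1,1,1,1$.*

**Proof.** Put $\varepsilon=(1+p)^{-1/2}$. Start from $z^0=(0,1)^T$, and describe $G$ by three positive numbers $X,U,D$:

$$G_{11}=X/\varepsilon^2,\qquad\psi:=G_{12}/G_{11}=\varepsilon U,\qquad\det G=D.$$

Put $h=\Gamma X(1+\psi^2)/D-1$, and consider the region $\sqrt2-1<h<\frac12$. In this proof, $O(\varepsilon^j)$ denotes $\varepsilon^j$ times a function of $(X,U,D,\Gamma,\varepsilon)$ that is analytic near $\varepsilon=0$.

*The first step.* Here $d=(G_{11}/D)(\psi,-1)^T$ and $J=\emptyset$. Since $\beta^r=\Gamma\varepsilon^2$, test (2.3) reads

$$\tau\beta^{-r}(1+h)\le2(1-\alpha).$$

It holds strictly for $\tau=\beta^r$, because $1+h<\frac32$. It fails for all larger trial values, because $(1+h)/\beta>2$.

The normal to $d$ is parallel to $(1,\psi)^T$, which is a multiple of the first column of $G$. By (4.1), the new state has the form in Lemma 4.1, with

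$$q_1=\frac\psi{1-i\psi},\qquad T_1=\frac h\psi,\qquad1-\mu_1=\frac{\varepsilon^2}{X(1+\psi^2)}.$$

*The next three steps.* From (4.2) we get $T_2=O(\varepsilon^3)$ and $T_3=(T_1+T_2)/(1+T_2^2)$. Hence

$$\frac1{T_3}=\frac{\varepsilon U}h+O(\varepsilon^3),\qquad T_4=\frac{\varepsilon U}h+O(\varepsilon^3),\qquad\mu_3,\ \mu_4=O(\varepsilon^2).$$

Each application of (4.2) increases the argument of $z$ by $\arctan T$. With $w=U(1-h)/h>0$, we obtain, up to $O(\varepsilon^3)$,

$$\arg z^2=\arg z^3=\varepsilon U,\qquad\arg z^4=\frac\pi2-\varepsilon w,\qquad\arg q_4=\frac\pi2+\varepsilon U.$$

So for small $\varepsilon$ the points $z^2,z^3,z^4$ are interior, while $\mu_4q_4$ is infeasible.

*The fifth step.* The constraint is now active, with a positive multiplier, and $\tau=1$. Write $e_2=(0,1)^T$. Then

$$z^5=\varrho e_2,\qquad\varrho=\mu_4\,\frac{e_2^TG_4q_4}{e_2^TG_4e_2}.$$

We have $G_4q_4=q_4/(1-\mu_4)$ and $G_4=I+O(\varepsilon^2)$. Thus $\varrho>0$ and $\varrho/\|z^4\|=O(\varepsilon^2)$. Up to a common factor,

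$$s=(\chi,1)^T,\qquad y=(\chi/\varepsilon^2,1)^T,\qquad\chi=\varepsilon w+O(\varepsilon^3).$$

The BFGS formula and the identity $\det G_5=\det G_4\cdot s^Ty/s^TG_4s$ give

$$\varepsilon^2(G_5)_{11}=\frac{w^2}{1+w^2}+O(\varepsilon),\quad\varepsilon(G_5)_{12}=\frac w{1+w^2}+O(\varepsilon),\quad\det G_5=1+w^2+O(\varepsilon).$$

*The fixed point.* The return map on $(X,U,D)$ therefore extends analytically to $\varepsilon=0$, where it is

$$(X,U,D)\mapsto\Big(\frac{w^2}{1+w^2},\ \frac1w,\ 1+w^2\Big).$$

This map factors through the scalar $w$. The induced scalar map is

$$w\mapsto\frac{1-h}{hw},\qquad h=\frac{\Gamma w^2}{(1+w^2)^2}-1.$$

Its fixed points are given by

$$h=\frac1{1+w^2},\qquad\Gamma=\frac{1+h}{h(1-h)}.$$

The last function increases from $3+2\sqrt2<5.85$ to $6$ as $h$ runs over $(\sqrt2-1,\frac12)$. So every $\Gamma$ in (4.3) gives a fixed point in our region. Logarithmic differentiation shows that the derivative there is

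$$-1+\frac{2(1+h)(1-2h)}{h(1-h)}.$$

This lies in $(-1,1)$, because $h<\frac12$ and $h^2+2h-1>0$. The other two eigenvalues of the map on $(X,U,D)$ are zero.

By the implicit function theorem, an attracting fixed point persists for small $\varepsilon$, uniformly in $\Gamma\in[5.85,5.95]$. The full return map $\Pi$ takes its values in $\{z=e_2\}$, so its one further eigenvalue is zero. Finally, $\varrho<1$ because every step decreases $\|z\|$. □

**Theorem 4.1.** *Let $\alpha\le\frac14$ and $\beta\le\frac23$, and let $p$ satisfy (4.3).*

*(i) Consider any problem with two variables and one constraint that satisfies (D) and has this value of $p$. There is a nonempty open set of initial data $(x^0,H_0)$ for which (H3) holds, $x^k\to0$, every fifth step size is $\beta^r$, and*

$$\lim_{k\to\infty}\|x^{k+5}\|/\|x^k\|=\varrho\in(0,1).$$

*(ii) For some strictly convex quadratic program of this kind, the same limiting behaviour occurs with $H_0=I$ for a nonempty open set of points $x^0$.*

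**Proof.** (i) Apply Lemmas 4.2 and 2.2(i). The strictly feasible initial data admitted by Lemma 2.2(i) form a nonempty open set.

(ii) On the cycle, write $G_1^{-1}=I-\mu_1vv^T$. For small $\varsigma>0$, put

$$s'=-\varsigma(z^1-z^0),\qquad z'=z^1-s'.$$

The point $z'$ is interior. Since $T_1>0$, the point $z^1$ lies beyond the minimizer of $\|z\|$ along the first step, so $z'^Ts'<0$. Choose $u\perp z'$ with $u^Tv=1$, and set

$$W=\frac{s's'^T}{-z'^Ts'}+(1-\mu_1)uu^T\succ0.$$

As $\varsigma\to0$, the first term tends to zero and $\|u\|^2\to1+T_1^{-2}$. Since $1-\mu_1=O(\varepsilon^2)$, we have $W\prec\delta I$ for small $\varsigma$, after enlarging $r_0$ if necessary.

Take $f_0(x)=\frac12x^TWx$ and $f_1(x)=-b_1^TW^{1/2}x$. Then $H_0=I$ corresponds to $G=W^{-1}$. We have $-Wz'=s'$, $\ v\perp s'$ and $v^TWv=1-\mu_1$. By (2.4) and (4.1), a strict unit step leads from $(z',W^{-1})$ to $(z^1,G_1)$.

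Now let the initial point be small, with direction near that of $z'$. By Lemma 2.1, five iterations bring the run into the set described in Lemma 2.2(i). □

**Remark 4.1.** Multiplying $f_0$ by a constant divides $p$ by that constant. So Theorem 4.1(i) applies to *every* $C^2$ problem in the plane with a single constraint, at a solution where that constraint is weakly active with nonzero gradient and $W\succ0$. It does so for infinitely many intervals of the scale of the objective.

## 5. Rate bounds and a modified update

This section uses the following assumption in place of (D).

**(Q)** $f_0(x)=\frac12x^TWx$ with $W\succ0$, and the $f_j$, $j\in L$, are independent linear forms.

The proof below uses the trace and determinant technique of Byrd and Nocedal [2].

**Theorem 5.1.** *Assume (Q), and consider an infinite run satisfying (H3). Let $p=\limsup_k\|A_k^TW^{-1}A_k\|$ and $P=p+4$. Then*

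$$\limsup_{k\to\infty}\|x^k\|^{1/k}\le\exp\Big(-\frac{\alpha\beta}{45P\log^2(2P)}\Big).$$

*If $\tau_k=1$ for all large $k$, the bound improves to $\exp(-\alpha/(2P))$.*

**Proof.** The run is bounded, because $f_0$ decreases. By [7, Theorem 3.2], every accumulation point of a bounded run satisfying (H1)–(H3) is a KKT point. Hence $x^k\to0$.

Use the variables (2.1), and discard finitely many iterations. Then $d=W^{1/2}d_0^k$ solves (2.2). Put

$$\Delta=-z^Td,\qquad q_k=\frac{d^TGd}{\|d\|^2},\qquad m_k=\frac{\|Gd\|^2}{d^TGd}\ge q_k.$$

Since $-z$ is feasible in (2.2), optimality gives

$$(z+Gd)^T(z+d)\le0. \tag{5.1}$$

Together with (2.4), this yields

$$\|z\|^2\le\Delta+\|z\|\sqrt{m_k\Delta}\le\Delta+\tfrac12\|z\|^2+\tfrac12m_k\Delta.$$

So $\Delta\ge\|z\|^2/(2+m_k)$. By (H3), the quantities $\|z\|^2$, $\|d\|^2$ and $\Delta$ are comparable.

All trial points in Step 4 are feasible. They have the form $z+\tau(d+o(\|d\|))$, uniformly in $\tau\in(0,1]$. The descent test therefore reads

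$$\tau\|d\|^2\le(2(1-\alpha)+o(1))\Delta. \tag{5.2}$$

By (2.4), for large $k$ it follows that

$$\tau_k\ge\beta\min\{1,q_k\},\qquad\|z^{k+1}\|^2\le\Big(1-\frac{\alpha\tau_k}{2+m_k}\Big)\|z^k\|^2. \tag{5.3}$$

In the variables (2.1) we have $y=S_ks$, where $S_k$ is symmetric and $I\preceq S_k\preceq(1+p+o(1))I$. Using (H3) and $s=\tau_k(d+o(\|d\|))$, we obtain

$$\operatorname{tr}G_{k+1}\le\operatorname{tr}G_k-m_k+1+p+o(1),$$

$$\log\det G_{k+1}\ge\log\det G_k-\log q_k-o(1).$$

The traces and log-determinants are bounded by (H3). So for large $K$,

$$\sum_{k<K}(2+m_k)\le PK,\qquad\sum_{k<K}\log q_k\ge-o(K). \tag{5.4}$$

The Cauchy–Schwarz inequality gives $\sum_{k<K}(2+m_k)^{-1}\ge K/P$. With (5.3), this proves the bound for unit steps.

In general, let $\phi K$ be the number of indices $k<K$ with $q_k\ge\frac12$. By (5.4) and the concavity of the logarithm,

$$-o(1)\le\phi\log(P/\phi)-(1-\phi)\log2\le\phi\log(2P)+e^{-1}-\log2.$$

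Thus $\phi\ge0.3/\log(2P)$ for large $K$. Applying the Cauchy–Schwarz inequality on these indices gives

$$\sum_{k<K}\frac{\tau_k}{2+m_k}\ge\frac{\beta\phi^2K}{2P}.$$

Now (5.3) gives the first bound. □

**Remark 5.1.** In Theorem 3.1, $\|A_k^TW^{-1}A_k\|=\|b_j\|^2$, and we can arrange that $1-\rho\sim8/(3p)$ as $n\to\infty$. So the exponent in the unit-step bound is optimal up to a constant factor. The general exponent is optimal up to a factor of order $\log^2p$.

To remove the slow runs, we separate weakly from strongly active constraints by a multiplier threshold, an idea due to Facchinei, Fischer and Kanzow [5].

**Theorem 5.2.** *In Step 5, form $A_k$ from the set $\{j\in J_k:\lambda_j^k\ge\|d_0^k\|^{1/2}\}$. Under (Q), every infinite run of the modified algorithm that satisfies (H3) converges Q-superlinearly, with $\tau_k=1$ for large $k$.*

**Proof.** The proof of Theorem 5.1 applies unchanged, so $\sum_k\|d_0^k\|^2<\infty$. From $z+Gd=\sum_j\lambda_j^kb_j$ we get $\lambda^k=O(\|d_0^k\|)$. Hence $A_k$ is eventually empty, and then $\|y^k-Ws^k\|\le\gamma_k\|s^k\|$.

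We use [2, Theorem 3.2]: if $W\succ0$, all $(s^k)^Ty^k>0$ and $\sum_k\|y^k-Ws^k\|/\|s^k\|<\infty$, then the BFGS matrices satisfy $\|(H_k-W)s^k\|=o(\|s^k\|)$.

Thus $Gd=d+o(\|d\|)$, and (2.4) and (5.2) give $\tau_k=1$ for large $k$. Finally, (5.1) gives $\|z+d\|\le\|(G-I)d\|=o(\|z\|)$. Therefore $\|z^{k+1}\|=o(\|z^k\|)$. □

## 6. Concluding remarks

The superlinear convergence theorem of [7] is not contradicted. Our results show that the update chosen to implement it need not deliver hypothesis (H5), even when (H1)–(H4) hold. The corrections in Step 3 are not the cause. For linear constraints, the proofs of Theorems 3.1 and 4.1 also apply with $d^k=d_0^k$ and $d_1^k=0$, that is, to ordinary line search SQP with the same update.

The two constructions have different limitations. The runs in Theorem 3.1 have ratios arbitrarily close to one, but they start from special data and we do not claim that they are stable. The runs in Theorem 4.1 are stable, but their five-step factor is small: (4.2) shows that it has order $p^{-3}$. We do not know whether ratios close to one occur on open sets of initial data. Also, Theorems 5.1 and 5.2 are proved only under (Q) and (H3). Their extension to solutions with both weakly and strongly active constraints is left open.

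## References

[1] J.F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, Appl. Math. Optim. 29 (1994) 161–186.

[2] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. 26 (1989) 727–739.

[3] R.H. Byrd, R.A. Tapia, Y. Zhang, An SQP augmented Lagrangian BFGS algorithm for constrained optimization, SIAM J. Optim. 2 (1992) 210–241.

[4] Y.-H. Dai, Convergence properties of the BFGS algorithm, SIAM J. Optim. 13 (2002) 693–701.

[5] F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, SIAM J. Optim. 9 (1998) 14–32.

[6] D. Fernández, A.F. Izmailov, M.V. Solodov, Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization, SIAM J. Optim. 20 (2010) 3312–3334.

[7] J.-B. Jian, C.-M. Tang, Q.-J. Hu, H.-Y. Zheng, A feasible descent SQP algorithm for general constrained optimization without strict complementarity, J. Comput. Appl. Math. 180 (2005) 391–412.

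[8] D. Li, X. Jiang, M. Hong, Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, arXiv:2607.21579, 2026.

[9] B. Liu, C. Li, Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596, 2026.

[10] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, Math. Program. 99 (2004) 49–61.

[11] J.F.A. De O. Pantoja, D.Q. Mayne, Exact penalty function algorithm with simple updating of the penalty parameter, J. Optim. Theory Appl. 69 (1991) 441–467.

[12] M.J.D. Powell, How bad are the BFGS and DFP methods when the objective function is quadratic?, Math. Program. 34 (1986) 34–47.

[13] E. Sarabi, Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization, arXiv:2007.06187, 2020.

[14] R. Tapia, On secant updates for use in general constrained optimization, Math. Comp. 51 (1988) 181–202.

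[15] Y. Wu, Y. Wang, Y. Hu, On primal superlinear convergence of stabilized sequential quadratic programming, arXiv:2611.36313, 2026.

[16] Y. Xie, BFGS on convex nonsmooth functions: convergence and failure, arXiv:2611.39599, 2026.

[17] Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data, arXiv:2612.20730, 2026.
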